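# Gaussian Nested Markov Models Are Arid SEMs: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser, Evans and Richardson showed that the Gaussian distributions in the nested Markov model of an acyclic directed mixed graph are exactly those in the linear structural equation model of its maximal arid projection. We give a short proof, for all such graphs and all positive definite covariance matrices. Each structural equation is read off from a single fixing operation. The required zeros of the error covariance matrix then follow from one observation: if an $n$-variate normal density is a product of $n$ univariate normal regression densities, then the residuals of those regressions are uncorrelated. All fixing is done in the original graph, so its nested model never has to be compared with that of the projection.

## 1 INTRODUCTION

Since the work of Wright [11], linear systems with correlated errors have been described by graphs with directed ($\to$) and bidirected ($\leftrightarrow$) edges. Such a graph $\mathcal G$ is an *acyclic directed mixed graph* (ADMG) if it has no directed cycle. Its *linear structural equation model* (SEM), denoted $\mathcal P_{\rm sem}(\mathcal G)$, consists of the normal distributions with covariance

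$$\Sigma=(I-B)^{-T}\,\Omega\,(I-B)^{-1}. \tag{1}$$

Here $\Omega$ is positive definite, $b_{uv}$ may be non-zero only if $u\to v$, and an off-diagonal entry $\omega_{uv}$ may be non-zero only if $u\leftrightarrow v$.

The same graph defines the *nested Markov model* $\mathcal P_n(\mathcal G)$ [6]. This non-parametric model imposes conditional independences on a distribution, and on kernels derived from it by an operation called fixing. Let $\mathcal N$ be the set of non-singular normal distributions. Shpitser, Evans and Richardson [8, Theorems 34 and 35] constructed a graph $\mathcal G^\dagger$, the *maximal arid projection* of $\mathcal G$, and proved that

$$\mathcal P_{\rm sem}(\mathcal G)\ \subseteq\ \mathcal P_n(\mathcal G)\cap\mathcal N\ =\ \mathcal P_{\rm sem}(\mathcal G^\dagger). \tag{2}$$

The projection has since been used to study dependence in hidden variable models [4], and the equality in (2) has been used in verifying formulas for interventional distributions [5].

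The only earlier proof of this equality known to us is that of [8], which has three stages. The first shows that $\mathcal P_n(\mathcal G)=\mathcal P_n(\mathcal G^\dagger)$, by proving that projection commutes with fixing and then matching the Markov blankets and intrinsic sets of the two graphs. The second analyzes fixing in an SEM through the trek rule and the concentration matrix. The third recovers the parameters by induction over conditional graphs, with an intermediate value argument for the last error covariance.

Our proof does not need the first stage. It replaces the second by a cancellation of marginal error densities, and the third by an explicit choice of $B$ and a one-line matrix identity. The only facts about nested models that we import are the basic properties of the definition recalled in Section 3.2.

Several ingredients are due to others. Reachable closures and $\mathcal G^\dagger$ are taken from [8], and our Lemmas 1(ii) and 4 reprove elementary facts from that paper, including its Lemma 22. Lemma 2 is the district factorization of Tian and Pearl [10], in the setting of [6]. Theorem 7 is related to Tian's decomposition of linear models [9, 2], and Zhao [12] proves an analogue of the inclusion in (2) for discrete non-parametric equation systems. The plan of choosing $B$ by regression and then checking that residuals are uncorrelated follows the treatment of ancestral graphs by Richardson and Spirtes [7]. The matrix identity, Lemma 8, is the rank-one case of Cochran's theorem [1]. Our contribution is to apply this identity to the factors removed by fixing, and to use one enlarged graph to handle $\mathcal G$ and $\mathcal G^\dagger$ together.

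Sections 2 and 3 set up notation and the nested model, and Section 4 defines the projection. Section 5 shows that SEMs are nested Markov, and Section 6 proves the converse. Section 7 works through an example, and Section 8 discusses the scope of the argument.

## 2 PRELIMINARIES

Throughout, $\mathcal G$ is an ADMG on a set $V$ of $n$ vertices. Two vertices may be joined by both a directed and a bidirected edge. We choose once and for all an ordering of $V$ in which parents precede their children. Graphical notation refers to $\mathcal G$ unless we say otherwise.

For $A\subseteq V$, let $\mathrm{pa}(A)$ be the set of vertices with a child in $A$; this set may meet $A$. The *districts* of a set $S\subseteq V$ are its connected components under the bidirected edges with both ends in $S$. We call $S$ *bidirected-connected* if it has one district. For $v\in S$, let $\mathrm{dis}_S(v)$ be the district containing $v$, and let $\mathrm{de}_S(v)$ consist of $v$ and all vertices reached from it by directed paths within $S$. The *Markov blanket* is

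$$\mathrm{mb}(v,S)\equiv\big(\mathrm{dis}_S(v)\cup\mathrm{pa}(\mathrm{dis}_S(v))\big)\setminus\{v\}.$$

We abbreviate $S\setminus\{v\}$ to $S\setminus v$, and similarly for unions. All densities below are positive and continuous. Each model in (2) is invariant under translations, so we take normal distributions on $\mathbb R^V$ to have mean zero.

## 3 NESTED MARKOV MODELS

### 3.1 Fixing

A vertex $r\in S$ is *fixable in $S$* if $\mathrm{dis}_S(r)\cap\mathrm{de}_S(r)=\{r\}$. A sequence of deletions from $S$ is *valid* if each vertex is fixable in the set from which it is deleted. The set that remains is then *reachable from $S$*. A set reachable from $V$ is simply called *reachable*.

In [6, 8] the deleted vertices are kept in a conditional graph, in which all edges with an arrowhead at them have been removed. This gives the same notion of fixability.

**Lemma 1.** *Let $S\subseteq V$.*

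*(i) Any union $A$ of districts of $S$, including the empty union, is reachable from $S$.*

*(ii) If $T$ is reachable, then $S\cap T$ is reachable from $S$.*

*Proof.* (i) Delete the vertices of $S\setminus A$ in decreasing order. When $r$ is to be deleted, its district lies in what remains of $S\setminus A$. As $r$ is the last vertex there, it is fixable.

(ii) A vertex that is fixable in a set is fixable in every subset containing it. So take a valid sequence leading from $V$ to $T$, and omit the vertices outside $S$. □

A *kernel* for $S$ is a family $q(x_S\mid x_{V\setminus S})$ of densities for $x_S$, indexed by $x_{V\setminus S}$. Margins and conditionals are formed with the index held constant. If $r$ is fixable in $S$ and $\Delta=\mathrm{de}_S(r)$, the chain rule gives

$$q=q(x_{S\setminus\Delta}\mid x_{V\setminus S})\;\,q(x_r\mid x_{V\setminus\Delta})\;\,q(x_{\Delta\setminus r}\mid x_r,x_{V\setminus\Delta}). \tag{3}$$

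To *fix* $r$ is to divide $q$ by the middle factor, which we call the *divisor*. The result is a kernel for $S\setminus r$.

### 3.2 The Model

A density $p$ belongs to $\mathcal P_n(\mathcal G)$ if every kernel obtained from it by a valid sequence obeys the independences given by m-separation in the corresponding conditional graph. This is the global nested Markov property [6, Definition 27]. We use two standard consequences, both of which are also background in [8, Section 3.1].

**(N1)** For reachable $S$, all valid sequences from $V$ to $S$ produce the same kernel [6, Theorem 31].

We denote this kernel by $q_S$, so that $q_V=p$ and $q_\emptyset=1$. For $r$ fixable in $S$, we denote the divisor by $k_{r,S}=q_S/q_{S\setminus r}$.

**(N2)** For reachable $S$ and $r$ fixable in $S$, the divisor $k_{r,S}$ is a function of $x_r$ and $x_{\mathrm{mb}(r,S)}$ only.

Property (N2) expresses the m-separation of a fixable vertex from its other non-descendants by its Markov blanket. It also shows that our divisor agrees with the conditional given the Markov blanket, which is the divisor used in [6].

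**Lemma 2.** *Assume (N1) and (N2). If $S$ is reachable and $A$ is a union of districts of $S$, then $q_S=q_A\,q_{S\setminus A}$.*

*Proof.* Both $A$ and $S\setminus A$ are reachable from $S$, by Lemma 1(i). We use induction on $|S|$, the empty case being trivial. Let $v$ be the last vertex of $S$; by symmetry, assume $v\in A$. Since $v$ has no child in $S$,

$$k_{v,S}=\frac{q_S}{\int q_S\,dx_v},\qquad k_{v,A}=\frac{q_A}{\int q_A\,dx_v}.$$

The ratio $q_S/q_A$ is a product of divisors $k_{r,T}$ with $T\subseteq S$ and $r\notin A$. For each of these, $v\notin\mathrm{mb}(r,T)$, because $v$ is outside the district of $r$ and has no child in $S$. By (N2) the ratio does not involve $x_v$, so $k_{v,S}=k_{v,A}$. As $A\setminus v$ is a union of districts of $S\setminus v$, induction gives

$$q_S=k_{v,S}\,q_{S\setminus v}=k_{v,A}\,q_{A\setminus v}\,q_{S\setminus A}=q_A\,q_{S\setminus A}.\qquad\square$$

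**Remark 3.** Conversely, (N1) and (N2) imply $p\in\mathcal P_n(\mathcal G)$. The ordered local property, through which [8] presents the model, is the case of (N2) in which $S$ is bidirected-connected and $r$ is its last vertex. To obtain the global form, note that Lemma 2 writes each $q_S$ as the product of the kernels $q_D$ of its districts. Each $q_D$ is a product of divisors $k_{r,T}$ with $T\subseteq D$, so it involves only $x_{D\cup\mathrm{pa}(D)}$. This is the nested factorization, which is equivalent to the global property [6, Proposition 29 and Theorem 38].

## 4 ARID PROJECTIONS

### 4.1 Reachable Closures

By Lemma 1(ii), reachable sets are closed under intersection. Each $A\subseteq V$ therefore has a smallest reachable superset, its *reachable closure* $\langle A\rangle$. The same lemma shows that $\langle A\rangle$ is reachable from every reachable superset of $A$. Hence it is the only reachable superset of $A$ with no fixable vertex outside $A$, which is how [8] defines it. We write $\langle v\rangle$ and $\langle u,v\rangle$ for the closures of $\{v\}$ and $\{u,v\}$.

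**Lemma 4.**

*(i) The set $\langle v\rangle$ is bidirected-connected, and each of its vertices has a directed path to $v$ within $\langle v\rangle$. Consequently $v$ is fixable in $\langle v\rangle$, all of $\mathrm{pa}(\langle v\rangle)$ precedes $v$, and $\mathrm{mb}(v,\langle v\rangle)=\mathrm{pa}(\langle v\rangle)$.*

*(ii) The set $\langle u,v\rangle$ is bidirected-connected if and only if $u$ and $v$ lie in the same district of it.*

*(iii) If $\langle u,v\rangle$ is bidirected-connected and $u\in\mathrm{pa}(\langle v\rangle)$, then $u\in\langle v\rangle$.*

*Proof.* Every district of $\langle A\rangle$ meets $A$, by minimality and Lemma 1(i). Every vertex of $\langle A\rangle\setminus A$ has a child in $\langle A\rangle$, since it is not fixable. These two facts and acyclicity give (i) and (ii).

In (iii), $u$ has a child in $\langle v\rangle\subseteq\langle u,v\rangle$. Since $\langle u,v\rangle$ is a single district, $u$ is not fixable in it. Thus no vertex other than $v$ is fixable in $\langle u,v\rangle$, and so $\langle u,v\rangle=\langle v\rangle$. □

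### 4.2 The Projection And A Common Supergraph

**Definition 5.** Let $\mathcal G^*$ be the graph on $V$ in which, for distinct $u$ and $v$,

- $u\to v$ if and only if $u\in\mathrm{pa}(\langle v\rangle)$;
- $u\leftrightarrow v$ if and only if $\langle u,v\rangle$ is bidirected-connected.

The *maximal arid projection* $\mathcal G^\dagger$ is obtained from $\mathcal G^*$ by deleting each bidirected edge whose ends are also joined by a directed edge.

This is the graph $\mathcal G^\dagger$ of [8, Definition 13]. By Lemma 4(i), parents precede children in $\mathcal G^*$, so both new graphs are ADMGs. The graph $\mathcal G^*$ contains $\mathcal G^\dagger$ by definition. It also contains $\mathcal G$: the directed edges because $v\in\langle v\rangle$, and the bidirected edges by Lemma 4(ii).

**Lemma 6.** *Let $S$ be reachable and $v\in S$.*

*(i) If $u\to v$ in $\mathcal G^*$, then $u\in\mathrm{pa}(\mathrm{dis}_S(v))$. If in addition $u\in S$, then $v\in\mathrm{de}_S(u)$.*

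*(ii) If $u\leftrightarrow v$ in $\mathcal G^*$ and $u\in S$, then $u\in\mathrm{dis}_S(v)$.*

*Proof.* In (i), $u$ has a child in $\langle v\rangle\subseteq S$, so both claims follow from Lemma 4(i). In (ii), the bidirected-connected set $\langle u,v\rangle$ is contained in $S$. □

## 5 FIXING IN AN SEM MARGINALIZES AN ERROR

Let $p\in\mathcal P_{\rm sem}(\mathcal G^*)$ have parameters $(B,\Omega)$, and define the linear forms

$$e_v(x)\equiv x_v-\sum_u b_{uv}x_u .$$

For $A\subseteq V$, let $f_A(x)$ be the $N(0,\Omega_{AA})$ density evaluated at $(e_v(x))_{v\in A}$, with $f_\emptyset=1$. Since $\det(I-B)=1$, we have $p=f_V$.

**Theorem 7.** *Every valid sequence in $\mathcal G$ from $V$ to $S$ turns $p$ into the kernel $f_S$. Moreover, $\mathcal P_{\rm sem}(\mathcal G^*)\subseteq\mathcal P_n(\mathcal G)\cap\mathcal N$.*

*Proof.* We use induction along the sequence. Suppose that we have reached $S$ with kernel $f_S$, and let $r$ be fixable in $S$. Put

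$$D=\mathrm{dis}_S(r),\qquad \Delta=\mathrm{de}_S(r),\qquad R=S\setminus\Delta .$$

Integrate $f_S$ over the variables $x_u$, $u\in\Delta$, in decreasing order, ending with $x_r$. If $x_u$ occurs in $e_v$ for some $v\in S\setminus u$, then $v$ is a later vertex of $\Delta$, by Lemma 6(i). So when the turn of $x_u$ comes, it occurs in no remaining form except $e_u$, where its coefficient is one. Integrating over it therefore just marginalizes the error $e_u$. It follows that the divisor for $r$ is $f_{R\cup r}/f_R$.

By Lemma 6(ii) we have $\Omega_{D,S\setminus D}=0$, so $f_A=f_{A\cap D}\,f_{A\setminus D}$ for every $A\subseteq S$. Fixability says that $D\subseteq R\cup r$. Cancelling the factors outside $D$ gives

$$\frac{f_{R\cup r}}{f_R}=\frac{f_D}{f_{D\setminus r}}=\frac{f_S}{f_{S\setminus r}}. \tag{4}$$

The last expression shows that fixing $r$ produces $f_{S\setminus r}$. This completes the induction and proves (N1). By Lemma 6(i), the middle expression involves only $x_{D\cup\mathrm{pa}(D)}$, which proves (N2). Hence $p\in\mathcal P_n(\mathcal G)$, by Remark 3. □

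## 6 EVERY GAUSSIAN NESTED MODEL IS AN ARID SEM

A *normal factor* with *residual* $\ell$ is a function $c\exp\{-\ell(x)^2/(2\tau)\}$, where $\ell$ is a linear form on $\mathbb R^V$ and $c,\tau>0$.

**Lemma 8.** *Let $X\sim N(0,\Sigma)$ have density $p$ on $\mathbb R^V$. If $p$ is a product of exactly $n$ normal factors, with residuals $\ell_1,\dots,\ell_n$, then $\ell_1(X),\dots,\ell_n(X)$ are uncorrelated.*

*Proof.* Let $L$ be the square matrix with rows $\ell_i/\sqrt{\tau_i}$. Comparing exponents gives $\Sigma^{-1}=L^TL$. Hence $L$ is invertible, and $\mathrm{Cov}(LX)=L\Sigma L^T=I$. □

The factors in Lemma 8 need not be conditional densities of $p$. This lets us apply it to divisors.

**Lemma 9.** *Let $p\in\mathcal P_n(\mathcal G)\cap\mathcal N$. Each divisor $k_{r,S}$ is a normal factor whose residual is $x_r$ minus a linear function of $x_{\mathrm{mb}(r,S)}$. For reachable sets $T\subseteq S$, the ratio $q_S/q_T$ is a product of $|S\setminus T|$ normal factors.*

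*Proof.* Call a conditional density *linear Gaussian* if it is normal, with mean linear in the conditioning variables and constant positive definite covariance. If $q$ is linear Gaussian, then so are the three factors in (3), and so is the product of the first and third. Starting from $p$, every kernel and every divisor is therefore linear Gaussian. By (N2), the mean of $k_{r,S}$ involves only $x_{\mathrm{mb}(r,S)}$.

By Lemma 1(ii), $T$ is reachable from $S$. By (N1), $q_S/q_T$ is the product of the divisors used along the way. □

We can now prove (2).

**Theorem 10.** *For every ADMG $\mathcal G$,*

$$\mathcal P_{\rm sem}(\mathcal G)\ \subseteq\ \mathcal P_n(\mathcal G)\cap\mathcal N\ =\ \mathcal P_{\rm sem}(\mathcal G^\dagger)\ =\ \mathcal P_{\rm sem}(\mathcal G^*).$$

*Proof.* Both $\mathcal G$ and $\mathcal G^\dagger$ are subgraphs of $\mathcal G^*$. By Theorem 7, it suffices to show that each $p\in\mathcal P_n(\mathcal G)\cap\mathcal N$ lies in $\mathcal P_{\rm sem}(\mathcal G^\dagger)$. Let $X\sim p$ have covariance $\Sigma$.

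For each vertex $v$, put $g_v\equiv k_{v,\langle v\rangle}$. By Lemmas 4(i) and 9, this is a normal factor with a residual of the form

$$e_v(x)=x_v-\sum_{u\in\mathrm{pa}(\langle v\rangle)}b_{uv}x_u .$$

These coefficients define a strictly triangular matrix $B$ supported on the directed edges of $\mathcal G^\dagger$. Set $\Omega\equiv(I-B)^T\Sigma(I-B)$. Then $\Omega$ is positive definite, (1) holds, and $\omega_{uv}=\mathrm{Cov}(e_u(X),e_v(X))$.

It remains to show that $\omega_{uv}=0$ whenever $u\ne v$ and the edge $u\leftrightarrow v$ is absent from $\mathcal G^\dagger$. By Lemma 8, it is enough to write $p$ as a product of $n$ normal factors that include both $g_u$ and $g_v$.

If $A$ is reachable and $w\in A$, then $\langle w\rangle\subseteq A$. By Lemma 9, the identity

$$q_A=\frac{q_A}{q_{\langle w\rangle}}\cdot g_w\cdot q_{\langle w\rangle\setminus w} \tag{5}$$

expresses $q_A$ as a product of $|A|$ normal factors, one of which is $g_w$. We now distinguish two cases, according to the set $S=\langle u,v\rangle$.

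*Case 1: $S$ is not bidirected-connected.* Let $D=\mathrm{dis}_S(u)$. Then $v\in S\setminus D$ by Lemma 4(ii), and Lemma 2 gives

$$p=\frac{q_V}{q_S}\cdot q_D\cdot q_{S\setminus D}.$$

Expand the first term by Lemma 9, the second by (5) with $w=u$, and the third by (5) with $w=v$. This gives $(n-|S|)+|D|+|S\setminus D|=n$ normal factors, including $g_u$ and $g_v$.

*Case 2: $S$ is bidirected-connected.* Since $u\leftrightarrow v$ is absent from $\mathcal G^\dagger$, a directed edge joins the two vertices there, say $u\to v$. By Lemma 4(iii), $u$ lies in the reachable set $\langle v\rangle\setminus v$. In

$$p=\frac{q_V}{q_{\langle v\rangle}}\cdot g_v\cdot q_{\langle v\rangle\setminus v},$$

expand the first term by Lemma 9 and the last by (5) with $w=u$. Again we obtain $n$ normal factors, including $g_u$ and $g_v$. □

The proof did not use the properties that give $\mathcal G^\dagger$ its name. We record them for completeness. An ADMG is *arid* if every singleton is reachable. An arid graph is *maximal* if any two vertices with bidirected-connected closure are adjacent. The following statements appear in [8], where identifiability is taken from [3].

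**Proposition 11.** *The graph $\mathcal G^\dagger$ is arid and maximal, and its SEM parameters are everywhere identifiable. If $\mathcal G$ is itself arid and maximal, then $\mathcal P_{\rm sem}(\mathcal G)=\mathcal P_n(\mathcal G)\cap\mathcal N$.*

*Proof.* By Lemma 6, passing from $\mathcal G$ to $\mathcal G^\dagger$ enlarges no district or descendant set within a reachable set. So sets reachable in $\mathcal G$ are reachable in $\mathcal G^\dagger$.

In $\mathcal G^\dagger$, every vertex of $\langle v\rangle\setminus v$ is a parent of $v$, so $\{v\}$ is a district of $\langle v\rangle$. By Lemma 1(i), $\mathcal G^\dagger$ is arid. Vertices $u,v$ that are non-adjacent in $\mathcal G^\dagger$ lie in different districts of $\langle u,v\rangle$ in $\mathcal G$, and hence in $\mathcal G^\dagger$. Their closure in $\mathcal G^\dagger$ is a subset of $\langle u,v\rangle$, so it is not bidirected-connected. Thus $\mathcal G^\dagger$ is maximal.

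For any parameters of $\mathcal G^\dagger$, we have $\omega_{uv}=0$ for $u\in\langle v\rangle\setminus v$. Theorem 7 then gives $g_v=f_{\langle v\rangle}/f_{\langle v\rangle\setminus v}=f_{\{v\}}$. So $p$ determines $B$, and hence $\Omega$.

Finally, if $\mathcal G$ is arid and maximal, Definition 5 shows that $\mathcal G^\dagger$ is a subgraph of $\mathcal G$. The inclusion in Theorem 10 is then an equality. □

## 7 EXAMPLE

Let $\mathcal G$ have the edges

$$1\to2\to3\to4\to5,\qquad 2\leftrightarrow4,\qquad 4\leftrightarrow5 .$$

Here $\langle5\rangle=\{4,5\}$, every other singleton is reachable, and $\langle2,5\rangle=\{2,4,5\}$. The projection adds $3\to5$ and $2\leftrightarrow5$, and removes $4\leftrightarrow5$.

For $p\in\mathcal P_n(\mathcal G)\cap\mathcal N$, the first three structural equations come from $g_1=p(x_1)$, $g_2=p(x_2\mid x_1)$ and $g_3=p(x_3\mid x_2)$. The other two come from the kernel

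$$q_{\{4,5\}}=\int p(x_4,x_5\mid x_1,x_2,x_3)\,p(x_2\mid x_1)\,dx_2 ,$$

in which $g_4$ is the margin of $x_4$, and $g_5$ is the conditional of $x_5$ given $x_4$.

Put $D=\{2,4,5\}$. Lemma 2 gives $p=g_1g_3q_D$. Fixing $D$ in the orders $(2,5,4)$ and $(5,4,2)$ yields two products of five normal factors:

$$p=g_1\,g_3\,k_{2,D}\,g_5\,g_4=g_1\,g_3\,k_{5,D}\,k_{4,\{2,4\}}\,g_2 .$$

The first shows that $e_1,e_3,e_4,e_5$ are uncorrelated, and the second does the same for $e_1,e_2,e_3$. The only off-diagonal entries of $\Omega$ that can be non-zero are $\omega_{24}$ and $\omega_{25}$. These correspond exactly to the bidirected edges of $\mathcal G^\dagger$.

## 8 DISCUSSION

The proof gives the parameterization explicitly. The equation for $X_v$ is the regression removed when $v$ is fixed in its own reachable closure. A bidirected edge can be omitted whenever the two regressions occur together in a factorization of the density into $n$ normal factors. Since $\Omega$ is defined as the covariance of an invertible transformation of $X$, its positive definiteness is automatic, and no continuity or genericity argument is needed.

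The equality $\mathcal P_n(\mathcal G)=\mathcal P_n(\mathcal G^\dagger)$ for arbitrary distributions is a separate result of [8, Theorem 30], which we have neither used nor reproved. Its Gaussian case is now a consequence of the parameterization: by Theorem 10 and Proposition 11, both $\mathcal P_n(\mathcal G)\cap\mathcal N$ and $\mathcal P_n(\mathcal G^\dagger)\cap\mathcal N$ equal $\mathcal P_{\rm sem}(\mathcal G^\dagger)$.
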